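# A short proof of metastability for the Halpern-type Proximal Point Algorithm in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach computed a rate of metastability for the Halpern-type proximal point algorithm from a given rate for the associated resolvent path. His theorem concerns accretive operators which have a zero and satisfy the range condition in a uniformly convex and uniformly smooth Banach space, with parameters satisfying $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\lambda_n>0$. We give a short proof of this theorem. One induction shows that the iteration is asymptotically regular with an explicit rate, and the classical argument for Halpern iterations then applies. The passage from the path to the iteration needs neither uniform convexity nor lower bounds on the $\alpha_n$.

**Keywords:** Accretive operators, proximal point algorithm, Halpern iteration, asymptotic regularity, uniformly smooth Banach spaces, metastability.

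**Mathematics Subject Classification (2020):** 47H06, 47J25, 03F10

## 1 Introduction

The Proximal Point Algorithm searches for a zero of an operator $A$ by iterating the resolvents $J_\mu:=(I+\mu A)^{-1}$. It need not converge in norm, even in Hilbert space ([8]). Kamimura and Takahashi [10] and Xu [26] therefore added an anchor $u$:

$$(*)\qquad x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\lambda_n}x_n .$$

Let $A$ be accretive, have a zero and satisfy the range condition. Aoyama and Toyoda [1] proved that $(x_n)$ converges strongly if the space is uniformly convex with a uniformly Gâteaux differentiable norm, $(\alpha_n)\subset(0,1]$ and

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\inf_n\lambda_n>0 .$$

For uniformly convex and uniformly smooth spaces, Kohlenbach [13, Theorem 15] made this quantitative. He gave a rate of metastability in the sense of Tao [25], that is, a bound $\Theta(\varepsilon,g)$ such that

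$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists n\le\Theta(\varepsilon,g)\ \forall i,j\in[n,n+g(n)]\ \ (\|x_i-x_j\|\le\varepsilon).$$

The bound is expressed in terms of a rate of metastability $\xi$ for the path $z_k=\frac1ku+(1-\frac1k)J_{\lambda_1}z_k$. The theorem also places the $x_i$ in question near a point $z_{k'}$, where $k'$ is at least any prescribed number and is explicitly bounded.

The difficult part of the proof in [13] is to find enough indices at which $\|x_n-J_{\lambda_1}x_n\|$ is small. This is done with a modulus of strong nonexpansivity, a quantitative form of Maingé's lemma [18] and a finitary monotone convergence principle. It leads to three cases, according to the monotonicity behaviour of $\|x_n-z_{k'}\|$. Sipoş's version for CAT(0) spaces [23] follows the same plan. The rates of metastability or asymptotic regularity in [3, 7, 17, 19] require further conditions on the parameters.

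We show directly that $\|x_n-J_{\lambda_1}x_n\|$ is small for *all* $n$ beyond an explicit bound (Lemma 4). This uses no geometric property of the norm. It replaces the three tools above and removes the division into cases. What remains is the usual comparison of a Halpern iteration with its path (Lemma 5). The resulting rate (Theorem 6) uses the data of [13] except for the modulus of convexity and the lower bounds on $(\alpha_n)$. The same two lemmas give the exact bounds printed in [13] (Proposition 9). Together with Reich's theorem they also give strong convergence in uniformly smooth spaces which need not be uniformly convex (Corollary 8). To our knowledge, Lemma 4 and Corollary 8 are new in this generality.

Several ideas are borrowed. The two-index recursion behind Lemma 4 comes from the theory of nonlinear semigroups (Crandall and Liggett [5], Kobayashi [11]). Baillon and Bruck [2] and Cominetti, Soto and Vaisman [4] used related recursions for the asymptotic regularity of Krasnosel'skiĭ–Mann iterations. Our comparison with a strictly concave function is a discrete analogue of a device of Ishii and Lions [9]. For a single mapping, uniform convexity was already avoided by Reich and Shafrir [21] for iterates of firmly nonexpansive mappings, and by Suzuki [24] for Halpern iterations of averaged mappings. The argument of Lemma 5 goes back to Shioji and Takahashi [22] and Xu [26]. Quantitative forms of it appear in [14, 16, 6] and at the end of the proof in [13], whose constants we keep.

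## 2 Preliminaries

We write $\mathbb N:=\{0,1,\dots\}$ and $\mathbb N^*:=\{1,2,\dots\}$. Intervals of indices consist of integers.

**Definition 1.** A real Banach space $X$ is *uniformly smooth with modulus* $\tau:(0,\infty)\to(0,\infty)$ if $\|x+y\|+\|x-y\|\le2+\delta\|y\|$ whenever $\delta>0$, $\|x\|=1$ and $\|y\|\le\tau(\delta)$.

From now on $X$ is such a space. Its normalized duality mapping $J:X\to X^*$ is single-valued and satisfies $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The only result we quote for the main theorem is the standard uniform continuity of $J$ on bounded sets.

**Lemma 2** ([14]). *For $b\ge1$ and $\delta>0$ put $\delta':=\min\{\delta,2\}$ and $\omega_J(b,\delta):=\frac{\delta'^2}{12b}\,\tau\!\left(\frac{\delta'}{2b}\right)$. If $\|x\|,\|y\|\le b$ and $\|x-y\|\le\omega_J(b,\delta)$, then $\|Jx-Jy\|\le\delta$.*

Let $A\subseteq X\times X$ be accretive, so that $\langle v-v',J(y-y')\rangle\ge0$ for $(y,v),(y',v')\in A$. Pairing $y-y'+t(v-v')$ with $J(y-y')$ gives

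$$\|y-y'\|\le\|y-y'+t(v-v')\|\qquad(t>0).\tag{1}$$

We assume that $A$ has a zero $p$ and satisfies the range condition: for some closed convex set $C$,

$$\overline{D(A)}\subseteq C\subseteq R(I+\mu A)\quad\text{for all }\mu>0 .$$

By (1), each $J_\mu$ is a single-valued nonexpansive self-mapping of $C$. Its fixed points are the zeros of $A$.

Let $u,x_0\in C$, and let $(\alpha_n)\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $0<\lambda\le\lambda_n\le\tilde\lambda_n$ for all $n$. Define $(x_n)$ by $(*)$ and put

$$y_n:=J_{\lambda_n}x_n,\qquad T:=J_{\lambda_1},\qquad D_n:=2+\tilde\lambda_n/\lambda .$$

Fix $b\in\mathbb N^*$ with $b\ge2\max\{\|u-p\|,\|x_0-p\|\}$. The closed convex set

$$B:=\{x\in C:\|x-p\|\le b/2\}$$

contains $u$ and $x_0$ and is invariant under every $J_\mu$. It therefore contains all $x_n$ and $y_n$. By the contraction principle it also contains, for each $k\in\mathbb N^*$, the unique $z_k\in C$ with

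$$z_k=\tfrac1ku+\left(1-\tfrac1k\right)Tz_k .$$

We use $\operatorname{diam}B\le b$ without further mention.

As in [13], we are given $\mathbb N$-valued rates $\zeta,S,\xi$ such that for all $\delta>0$, $m\in\mathbb N$ and $h\in\mathbb N^{\mathbb N}$

$$\forall n\ge\zeta(\delta)\ (\alpha_n\le\delta),\qquad\prod_{n=m}^{S(\delta,m)}(1-\alpha_n)\le\delta,$$

$$\exists n\le\xi(\delta,h)\ \forall i,j\in[n,h(n)]\cap\mathbb N^*\ (\|z_i-z_j\|\le\delta).$$

## 3 Quantitative lemmas

We begin with two known resolvent inequalities (compare [11] and [1]).

**Lemma 3.** *Let $x,x'\in C$, $\mu,\nu>0$, $y:=J_\mu x$ and $y':=J_\nu x'$. Then*

$$(\mu+\nu)\|y-y'\|\le\nu\|x-y'\|+\mu\|y-x'\|,\tag{2}$$

$$\|x-y\|\le2\|x-y'\|+\frac\mu\nu\|x'-y'\|.\tag{3}$$

**Proof:** Write $x=y+\mu v$ and $x'=y'+\nu v'$ with $v\in Ay$ and $v'\in Ay'$. Then

$$\nu(x-y')+\mu(y-x')=(\mu+\nu)(y-y')+\mu\nu(v-v'),$$

so (1) gives (2). Inserting $\|y-x'\|\le\|y-y'\|+\|x'-y'\|$ in (2) yields $\|y-y'\|\le\|x-y'\|+\frac\mu\nu\|x'-y'\|$, and (3) follows by the triangle inequality. $\square$

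The next lemma is the main step. By (2), the distance $\|y_m-y_n\|$ is at most an average of two earlier distances, plus a small error caused by the anchor. A strictly concave function decreases under such averaging. This decrease pays for the error and also wears down the initial bound.

**Lemma 4** (Rate of asymptotic regularity). *Let $r\in\mathbb N^*$ and $n_0\in\mathbb N$ be such that $\alpha_n\le\kappa:=\frac1{12r^2}$ for all $n\ge n_0$. Then*

$$\forall\mu>0\ \forall n\ge n_0+12r^2+2\ \left(\|x_n-J_\mu x_n\|\le\Big(2+\frac\mu\lambda\Big)\frac{3b}r\right).$$

**Proof:** For $n\ge n_0$ we have

$$\|x_{n+1}-y_n\|=\alpha_n\|u-y_n\|\le\kappa b.\tag{4}$$

Put $h_i:=\lambda_i/(r\lambda)\ge1/r$ and, for $n_0\le m\le n$,

$$d_{m,n}:=\frac{\|y_m-y_n\|}b\le1,\qquad s_{m,n}:=1+\sum_{i=m+1}^nh_i,\qquad e_m:=\max\{0,\,1-\kappa(m-n_0)\}.$$

We show by induction on $m+n$ that

$$d_{m,n}\le2-\frac2{s_{m,n}}+e_m.\tag{5}$$

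The right side is nonnegative, and it is at least $1$ if $m=n_0$ or $s_{m,n}\ge2$. So we may assume that $n_0<m<n$ and $s:=s_{m,n}<2$. Put $\theta:=h_n/(h_m+h_n)$. By (2) and (4),

$$d_{m,n}\le\theta\,d_{m-1,n}+(1-\theta)\,d_{m,n-1}+\kappa .$$

We have $s_{m-1,n}=s+h_m$ and $s_{m,n-1}=s-h_n\ge1$, and

$$\frac\theta{s+h_m}+\frac{1-\theta}{s-h_n}=\frac1s+\frac{h_m}{s+h_m}\cdot\frac{h_n}{s(s-h_n)}\ \ge\ \frac1s+\frac1{2r+1}\cdot\frac1{4r}\ \ge\ \frac1s+\kappa .$$

Since $e_{m-1}\le e_m+\kappa$, the induction hypothesis gives

$$d_{m,n}\le2-2\Big(\frac1s+\kappa\Big)+(e_m+\kappa)+\kappa=2-\frac2s+e_m ,$$

which proves (5).

Now let $n\ge n_0+12r^2+1$. Then $e_{n-1}=0$, so $d_{n-1,n}\le2-\frac2{1+h_n}\le2h_n$. By (4),

$$\|x_n-y_n\|\le(\kappa+2h_n)b\le3bh_n .$$

Finally, (3) and (4) give

$$\|x_{n+1}-J_\mu x_{n+1}\|\le2\|x_{n+1}-y_n\|+\frac\mu{\lambda_n}\|x_n-y_n\|\le2\kappa b+\frac{3b\mu}{r\lambda}\le\Big(2+\frac\mu\lambda\Big)\frac{3b}r.\qquad\square$$

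For $\varepsilon>0$ and $m\in\mathbb N$ put

$$\widehat\varepsilon:=\min\left\{\frac{\varepsilon^2}{128b},\ \omega_J\Big(b,\frac{\varepsilon^2}{128b}\Big)\right\},\qquad P_\varepsilon(m):=m+S\Big(\frac{\varepsilon^2}{16b^2},m\Big)+1 .$$

**Lemma 5** (Comparison with the path). *Let $\varepsilon>0$ and $k,l,m,M\in\mathbb N^*$ satisfy*

(a) *$\|x_n-Tx_n\|\le\dfrac{\varepsilon^2}{64bk}$ for all $n\ge m$;*

(b) *$\|z_k-z_l\|\le\widehat\varepsilon$;*

(c) *$l\ge16b^2MD_n/\varepsilon^2$ for all $n\le M$.*

*Then $\|x_i-z_l\|\le\varepsilon/2$ for all $i\in[P_\varepsilon(m),M]$.*

**Proof:** Let $n\ge m$. Since $T$ is nonexpansive,

$$\langle(x_n-Tx_n)-(z_k-Tz_k),J(x_n-z_k)\rangle\ge0 .$$

As $u-z_k=(k-1)(z_k-Tz_k)$, it follows from (a) that

$$\langle u-z_k,J(x_n-z_k)\rangle\le kb\,\|x_n-Tx_n\|\le\frac{\varepsilon^2}{64}.$$

By (b) and Lemma 2,

$$\langle u-z_l,J(x_n-z_l)\rangle\le\frac{\varepsilon^2}{64}+b\|z_k-z_l\|+b\|J(x_n-z_l)-J(x_n-z_k)\|\le\frac{\varepsilon^2}{32}.\tag{6}$$

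Now let $n\in[m,M]$ and write $a_i:=\|x_i-z_l\|^2$. We have $\|z_l-Tz_l\|=\|u-Tz_l\|/l\le b/l$. So (3), with $x=x'=z_l$, and (c) give

$$\|y_n-z_l\|-\|x_n-z_l\|\le\|J_{\lambda_n}z_l-z_l\|\le\frac{D_nb}l\le\frac{\varepsilon^2}{16bM}.$$

Both norms on the left are at most $b$, so $\|y_n-z_l\|^2\le a_n+\frac{\varepsilon^2}{8M}$. By $(*)$ and by (6) at $n+1$,

$$\begin{aligned}a_{n+1}&=(1-\alpha_n)\langle y_n-z_l,J(x_{n+1}-z_l)\rangle+\alpha_n\langle u-z_l,J(x_{n+1}-z_l)\rangle\\&\le\frac{1-\alpha_n}2\|y_n-z_l\|^2+\frac{a_{n+1}}2+\alpha_n\frac{\varepsilon^2}{32}.\end{aligned}$$

Hence

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}{8M}.$$

Starting from $a_m\le b^2$, we obtain by induction, for $i\in[m,M]$,

$$a_i\le b^2\prod_{n=m}^{i-1}(1-\alpha_n)+\frac{\varepsilon^2}{16}+(i-m)\frac{\varepsilon^2}{8M}.$$

For $i\ge P_\varepsilon(m)$ this is at most $\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}8=\frac{\varepsilon^2}4$. $\square$

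## 4 Proof of the main result

Let $\varepsilon>0$, $L\in\mathbb N$ and $g:\mathbb N\to\mathbb N$. For $k\in\mathbb N^*$ define

$$r_k:=\left\lceil\frac{192D_1b^2k}{\varepsilon^2}\right\rceil,\qquad m_k:=\zeta\Big(\frac1{12r_k^2}\Big)+12r_k^2+2,\qquad N_k:=P_\varepsilon(m_k),$$

$$M_k:=N_k+g(N_k),\qquad f(k):=\max\left\{k,\ L,\ \left\lceil\frac{16b^2M_k}{\varepsilon^2}\max_{n\le M_k}D_n\right\rceil\right\}.$$

**Theorem 6.** *Let $X$ be uniformly smooth, and let $A$ be an accretive operator which has a zero and satisfies the range condition. Let $(x_n)$, $(z_k)$ and the bounds and rates $b,\lambda,(\tilde\lambda_n),\zeta,S,\xi$ be as in Section 2. Given $\varepsilon,L,g$, put*

$$k^*:=\xi\big(\widehat\varepsilon,\ n\mapsto f(n+1)\big)+1,\qquad\Theta:=\max_{1\le k\le k^*}N_k,\qquad F:=\max_{1\le k\le k^*}f(k).$$

*Then*

$$(i)\quad\exists n\le\Theta\ \exists k'\in[L,F]\ \forall i\in[n,n+g(n)]\ \ (\|x_i-z_{k'}\|\le\varepsilon/2),$$

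$$(ii)\quad\exists n\le\Theta\ \forall i,j\in[n,n+g(n)]\ \ (\|x_i-x_j\|\le\varepsilon).$$

**Remark 7.**

1. The numbers $\Theta$ and $F$ are determined by $\varepsilon,g,L,b,\lambda,(\tilde\lambda_n),\zeta,S,\tau$ and $\xi$. As in [13], $\xi$ is an input. An explicit $\xi$ is given in [12] for Hilbert spaces and in [15] for uniformly convex and uniformly smooth spaces. The latter depends on a modulus of convexity, and we do not claim an explicit $\xi$ without one.
2. Lemmas 3 and 4 use accretivity only in the form (1). They therefore hold in every Banach space, with (1) as the definition of accretivity. They also do not use $\sum\alpha_n=\infty$.

**Proof of Theorem 6:** Since $f(k)\ge k$, the property of $\xi$ gives a $k\in[1,k^*]$ with $\|z_k-z_{f(k)}\|\le\widehat\varepsilon$. By Lemma 4 with $r:=r_k$ and $\mu:=\lambda_1$,

$$\|x_n-Tx_n\|\le\frac{3bD_1}{r_k}\le\frac{\varepsilon^2}{64bk}\qquad(n\ge m_k).$$

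So Lemma 5 applies with $l:=f(k)$, $m:=m_k$ and $M:=M_k$. This proves (i) with $n:=N_k$ and $k':=f(k)$. The triangle inequality gives (ii). $\square$

We add two consequences of Lemmas 4 and 5. For the first we use Reich's theorem [20]: if $T$ is a nonexpansive self-mapping of a closed convex subset of a uniformly smooth Banach space and has a fixed point, then the path $(z_k)$ converges strongly to a fixed point of $T$.

**Corollary 8.** *Under the assumptions of Section 2, $(x_n)$ converges strongly to the zero $q:=\lim z_k$ of $A$. More precisely, if $\|z_k-z_l\|\le\widehat\varepsilon$ for all $l\ge k$, then $\|x_i-q\|\le\varepsilon/2$ for all $i\ge N_k$.*

**Proof:** By Reich's theorem there is such a $k$ for every $\varepsilon$. Given $i\ge N_k$, Lemma 5 applies with $m:=m_k$, $M:=i$ and every sufficiently large $l$. Let $l\to\infty$. $\square$

Since $\xi$ need not be monotone in its function argument, the bounds of Theorem 6 cannot be compared directly with those of [13]. We therefore check that the original bounds follow as well. Only definitions from [13] are used.

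**Proposition 9.** *Assume in addition, as in [13], that $X$ is uniformly convex with modulus $\eta$, that positive lower bounds for the $\alpha_n$ are given, and that $S$ is nondecreasing in its second argument. Then (i) and (ii) also hold with the bounds stated in [13, Theorem 15].*

**Proof:** We may assume that $\varepsilon<2b$ and $X\ne\{0\}$, as the claim is trivial otherwise. Put

$$\rho_k:=\frac{\varepsilon^2}{192D_1bk},\qquad\sigma_k:=\frac{\rho_k}{16}\,\eta\Big(\frac{\rho_k}{2b}\Big).$$

In the notation of [13, Section 4], these are $\eta_k/C$ and $\tilde\omega_\eta(\eta_k/C)$. Write $n_k,K_k,\widehat K_k,\bar f(k)$ for the quantities called $n_k,K,\widehat K,f(k)$ there. Their definitions give the following.

- The sequence $(n_k)$ is nondecreasing, and $\alpha_n\le\sigma_k/(2b)$ for $n\ge n_k$.
- $K_k\ge n_k+2\lceil2b/\sigma_k\rceil+2$ and $\widehat K_k=P_\varepsilon(K_k)+\max\{g(i):i\le P_\varepsilon(K_k)\}$.
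- $\bar f(k)\ge L$, and $\bar f(k)\ge16b^2\widehat K_kD_n/\varepsilon^2$ for all $n\le\widehat K_k$.

Let $c:=\lceil64b^2/\varepsilon^2\rceil$ and $\bar k:=\xi(\widehat\varepsilon,\,n\mapsto\bar f(n+c))+c$. The bounds in [13] are $P_\varepsilon(K^*)$ for $n$, with a number $K^*\ge K_{\bar k}$, and $\max_{k\le\bar k}\bar f(k)$ for $k'$.

By definition of $\eta$, two points of the unit ball at distance at least $t\in(0,2]$ have a midpoint of norm at most $1-\eta(t)$. Taking a unit vector $x$ and $(1-t)x$ gives $\eta(t)\le t/2$. Also $k\le r_k=\lceil b/\rho_k\rceil\le2b/\rho_k$. Therefore

$$\sigma_k\le\frac{\rho_k^2}{64b}\le\frac b{16r_k^2}.$$

It follows that $\alpha_n\le1/(12r_k^2)$ for $n\ge n_k$, that $K_k\ge n_k+12r_k^2+2$, and that $\bar f(k)\ge\widehat K_k\ge k$.

The property of $\xi$ now gives a $k\in[c,\bar k]$ with $\|z_k-z_{\bar f(k)}\|\le\widehat\varepsilon$. By Lemma 4, we may apply Lemma 5 with $m:=n_k+12r_k^2+2$, $l:=\bar f(k)$ and $M:=\widehat K_k$. We have $m\le K_k$, and also $m\le K_{\bar k}\le K^*$ because $(n_k)$ and $(r_k)$ are nondecreasing. So $n:=P_\varepsilon(m)$ satisfies $n\le P_\varepsilon(K^*)$ and $n+g(n)\le\widehat K_k$. This gives (i) with $k':=\bar f(k)$, and hence (ii). $\square$
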